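\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\Large\bf A sharp integral test for the maximum principle in a delayed production-consumption problem with a terminal constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how singular the running cost may be in the maximum principle of Wen and Shi for their production-consumption model. Production is linear in the delayed capital, volatility is proportional to consumption, and terminal capital must almost surely meet a floor which zero consumption would strictly exceed. The utility satisfies the Inada conditions, and its relative risk aversion $R$ is monotone near zero with $R(0+)<1$. For every delay and horizon, the unique optimal control satisfies the maximum principle, with a true martingale in the adjoint equation, if and only if $\int_0^1R(c)^2\,dc/c<\infty$. When the integral converges, there is a normal multiplier with moments of all orders. When it diverges, as it does for every utility $c^\gamma/\gamma$ with $0<\gamma<1$, there is no nontrivial multiplier. A local martingale version then survives, but non-optimal controls satisfy it too.
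\end{abstract}

\section{Introduction}

Backward stochastic differential equations allow the terminal state of a controlled diffusion to be treated as the control. Ji and Zhou \cite{JZ} used this observation to obtain a maximum principle under an almost sure terminal constraint. For systems with delay, Chen and Wu \cite{CW} proved a maximum principle without state constraints, and Chen and Huang \cite{CH} developed the duality between delayed backward equations and anticipated forward equations. Wen and Shi \cite[Theorem 3.10]{WS} combined these ideas to treat delayed systems whose terminal state lies in a convex set. Later work covers mean-field systems with state constraints \cite{ChW} and non-convex control domains \cite{GM,MSWZ}. Liu, L\"u, Zhang and Zhang \cite{LLZZ} give sufficient conditions for nontrivial multipliers under infinite-dimensional constraints.

The theorem of Wen and Shi assumes that the control is unrestricted and that the derivatives of the running cost grow at most linearly. In \cite[Theorem 4.1]{WS} it is applied to a consumption rate $c\ge0$ with utility $c^\gamma/\gamma$, whose derivative is infinite at zero. This raises the question of how large a singularity the principle can tolerate. We answer it for the following case of their model:
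\begin{equation}\label{state}
\begin{cases}
dX(t)=[kX(t-\delta)-c(t)]\,dt+\sigma c(t)\,dW(t),&0\le t\le T;\\
X(t)=\eta(t),&-\delta\le t\le0,
\end{cases}
\end{equation}
where $k\ge0$ and $\sigma>0$. The investor maximizes $E[\int_0^Te^{-rt}U(c(t))\,dt+X(T)]$ subject to $X(T)\ge a$ a.s., and zero consumption is assumed to give $X(T)>a$. Put
\begin{equation}\label{test}
R(c)=-\frac{cU''(c)}{U'(c)},\qquad \Lambda(U)=\int_0^1R(c)^2\,\frac{dc}{c}.
\end{equation}
For Inada utilities with $R$ monotone near zero and $R(0+)<1$, we prove that the maximum principle holds exactly when $\Lambda(U)<\infty$ (Theorem \ref{main}). Here the It\^o integral in the adjoint equation must be a martingale, as the duality argument in \cite{WS} requires. The delay need not be small, and monotonicity of $R$ is used only for necessity.

In particular, the conclusion of \cite[Theorem 4.1]{WS} fails in this model for every $\gamma\in(0,1)$, although the problem is strictly concave and its optimal control is bounded and strictly positive. The threshold is far below any power singularity: if $U'(c)=\exp\{(\log(1/c))^\beta\}$ near zero, with $0<\beta<1$, the principle holds precisely for $\beta<1/2$. This does not contradict \cite[Theorem 3.10]{WS} under its own hypotheses.

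Singular multipliers are known in stochastic programming from the work of Rockafellar and Wets \cite{RW}. In utility maximization, dual optimizers can lose mass \cite{KS} or be only finitely additive \cite{CSW}. The closest result of this kind that we know is due to Larsen, Soner and \v Zitkovi\'c \cite{LSZ}, who relate such a loss to a boundary layer at maturity caused by an unspanned endowment. Integral tests for the martingale property of given one-dimensional diffusion models are also known \cite{MU}. Our model has one Brownian motion and no endowment, and the volatility of the adjoint process depends on an unknown optimizer. We know of no earlier criterion of the form (\ref{test}) for the existence of a multiplier.

The proof needs both an upper and a lower estimate for the optimal marginal utility $z=U'(c)$. Informally, they say that $(T-t)z^2$ is of order $R(c)$ when the shadow price of the constraint is of order one. The test decides whether such a $z$ is square integrable in time. For the upper estimate we vary the clock of the Brownian motion, an idea taken from the first-order condition of Backhoff-Veraguas and Beiglb\"ock \cite[Lemma 4.1]{BB} for martingale transport; see also \cite{BZ} for power costs. We combine the resulting martingale with the positivity of the shadow price. For the lower estimate we compare that price with a geometric Brownian motion.

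Section 2 contains the assumptions on $U$ and some tools. Section 3 formulates the problem, proves the two estimates and derives the test. Section 4 treats particular utilities and extends the negative result to nonlinear production.

\section{Preliminaries}

Let $W$ be a one-dimensional Brownian motion with augmented filtration $\mathbb F=\{\mathcal F_t\}$, and write $E_t=E[\,\cdot\,|\mathcal F_t]$. The space of square integrable progressive processes on $[0,T]$ is $L^2_{\mathbb F}$. For processes, ``a.e.'' refers to $dt\times dP$. We fix $T,\delta,\sigma>0$, $k,r\ge0$, $a\in\mathbb R$ and a continuous function $\eta$.

The first of the following assumptions is in force throughout. The second is imposed only where stated.
\begin{itemize}
\item[$\mathbf{(H2.1)}$] $U\in C[0,\infty)\cap C^2(0,\infty)$, $U(0)=0$, $U'>0$, $U''<0$, $U'(0+)=\infty$, $U'(\infty)=0$, and $\limsup_{c\downarrow0}R(c)<1$.
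\item[$\mathbf{(H2.2)}$] $R$ is monotone on some interval $(0,c_0)$.
\end{itemize}
Define
\[
I=(U')^{-1},\qquad \rho=R\circ I,\qquad V(x)=\max_{c\ge0}\{U(c)-cx\}=U(I(x))-xI(x)=\int_x^\infty I(v)\,dv .
\]
Differentiation and a change of variables give
\begin{equation}\label{rho}
-\frac{xI'(x)}{I(x)}=\frac1{\rho(x)},\qquad
\Lambda(U)<\infty\ \Longleftrightarrow\ \int_1^\infty\rho(x)\frac{dx}{x}<\infty .
\end{equation}

\begin{lemma}\label{conj}
There is $C_0\ge1$ such that, for all $x,\lambda\ge1$,
\[
xI(2x)\le V(x)\le C_0xI(x),\qquad V(x)\ge\lambda^{1/C_0}V(\lambda x),\qquad U(I(x))\le2V(x/2).
\]
\end{lemma}

\begin{proof}
Near zero $R\le\bar R<1$, so $c^{\bar R}U'(c)$ is nondecreasing there. Integration gives $U(c)\le cU'(c)/(1-\bar R)$ for small $c$. Hence $U(c)\le C_0cU'(c)$ on $(0,I(1)]$ for some $C_0$, and $V(x)\le C_0xI(x)$. This says that $-xV'/V\ge1/C_0$, which gives the second assertion. Also $V(x)\ge\int_x^{2x}I\ge xI(2x)$. Finally, for $c=I(x)$ we have $cx\le U(c)$, so $V(x/2)\ge U(c)-cx/2\ge U(c)/2$.
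\end{proof}

We use the following standard facts; see \cite[Chapter V, Section 1]{RY}.

\begin{proposition}\label{dds}
Let $M$ be a continuous local martingale starting from zero. On an extension of the probability space, $M=B(\langle M\rangle)$ for a Brownian motion $B$ independent of the initial $\sigma$-field. Moreover, $M$ has a finite limit at the end of its time interval exactly where $\langle M\rangle$ does, up to a null set.
\end{proposition}

The next statement is a form of L\'evy's conditional Borel--Cantelli lemma.

\begin{proposition}\label{levy}
Let $\{\mathcal G_j\}$ be a filtration and let $\xi_j\in[0,1]$ be $\mathcal G_{j+1}$-measurable. If $\sum_j\xi_j<\infty$ a.s., then $\sum_jE[\xi_j|\mathcal G_j]<\infty$ a.s.
\end{proposition}

\begin{proof}
Since $e^{-x}\le1-x/2$ on $[0,1]$, the sequence $\exp\sum_{i<j}(\frac12E[\xi_i|\mathcal G_i]-\xi_i)$ is a nonnegative supermartingale. It is therefore a.s.\ bounded.
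\end{proof}

\section{Main result}

\subsection{Problem formulation}

Let $\mathcal U_{ad}$ consist of the nonnegative elements of $L^2_{\mathbb F}$. For $c\in\mathcal U_{ad}$ let $X$ solve (\ref{state}), and put
\[
J(c)=E\left[\int_0^Te^{-rt}U(c(t))\,dt+X(T)\right].
\]
We study
\[
\textbf{Problem A:}\qquad\text{maximize }J(c)\text{ over }c\in\mathcal U_{ad}\text{ with }X(T)\ge a\text{ a.s.}
\]
Controls satisfying the constraint are called feasible. Throughout this section we assume:
\begin{itemize}
\item[$\mathbf{(H3.1)}$] The deterministic state $X^0$ corresponding to $c=0$ satisfies $y:=X^0(T)-a>0$.
\end{itemize}

In the backward formulation of \cite{WS}, the generator, running cost and terminal cost are $-kx'+q/\sigma$, $-e^{-rt}U(q/\sigma)$ and $-x$. The adjoint equation and terminal condition of \cite[Theorem 3.10]{WS} thus become
\begin{equation}\label{adj}
\begin{cases}
dm(t)=-kE_t[m(t+\delta)]\,dt+\sigma^{-1}\big[m(t)-h_0e^{-rt}U'(c(t))\big]\,dW(t),&0\le t\le T;\\
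m(0)=h_1,\qquad m(t)=0,&T<t\le T+\delta,
\end{cases}
\end{equation}
and
\begin{equation}\label{trans}
m(T)\ge h_0,\qquad (m(T)-h_0)(X(T)-a)=0\quad\text{a.s.}
\end{equation}

\begin{definition}
Let $c$ be feasible and positive a.e. A solution of (\ref{adj}) is required to be adapted and continuous on $[0,T]$, to satisfy $E\int_0^T|m|\,dt<\infty$, and to have a diffusion coefficient which is a.s.\ square integrable in time. It is \emph{proper} if the It\^o integral in (\ref{adj}) is a martingale on $[0,T]$.

A \emph{local multiplier} for $c$ is a pair $(h_0,m)$ satisfying (\ref{adj}) and (\ref{trans}), with $h_0\ge0$ and $h_0+|h_1|>0$. It is a \emph{multiplier} if $m$ is proper, and it is \emph{normal} if $h_0>0$. The maximum principle holds at $c$ if $c$ has a multiplier.
\end{definition}

\begin{remark}
Under the hypotheses of \cite[Theorem 3.10]{WS}, the diffusion coefficient of the adjoint equation belongs to $L^2_{\mathbb F}$. Properness is a weaker requirement. Our positive result gives the stronger property, and our negative result excludes the weaker one.
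\end{remark}

\subsection{Reduced and penalized formulations}

Put
\[
g(t)=1+\sum_{j\ge1}\frac{k^j}{j!}(T-t-j\delta)_+^j\quad(0\le t\le T),\qquad g(t)=0\quad(t>T).
\]
On $[0,T]$ this function is Lipschitz and nonincreasing, $g(T)=1$, and $g'(t)=-kg(t+\delta)$ for $t\ne T-\delta$. Set
\[
\pi=gc,\qquad Y(t)=g(t)X(t)+k\int_{t-\delta}^tg(s+\delta)X(s)\,ds-a .
\]
It\^o's formula gives
\begin{equation}\label{Y}
dY=\pi(\sigma\,dW-dt),\qquad Y(0)=y,\qquad Y(T)=X(T)-a .
\end{equation}
The value of $Y(0)$ is identified by taking $c=0$. We use $c$ and $\pi$ interchangeably as the control, and write
\[
u(t,\pi)=e^{-rt}U(\pi/g(t)),\qquad z(t)=U'(c(t)),\qquad p(t)=u_\pi(t,\pi(t))=\frac{e^{-rt}}{g(t)}z(t).
\]
With $w=e^{-rT}/g(0)$ and $L=r+k$, we have
\begin{equation}\label{basic}
wz\le p\le z,\qquad 0\le\pi p=e^{-rt}cz\le u,\qquad |u_t|=\Big|ru+\frac{g'}g\pi p\Big|\le Lu .
\end{equation}
The product $\pi p$ is extended continuously by zero at $\pi=0$. Let $\bar\pi(t)>0$ be the deterministic solution of $u_\pi(t,\bar\pi(t))=1$. Then $\pi\le\bar\pi$ is equivalent to $p\ge1$, and implies $z\ge1$ and $c\le I(1)$.

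The adjoint equation reduces to
\begin{equation}\label{N}
dN=\sigma^{-1}(N-h_0p)\,dW .
\end{equation}

\begin{lemma}\label{reduce}
If $m$ is a proper solution of (\ref{adj}), then $N=m/g$ is a martingale on $[0,T]$ and solves (\ref{N}). Conversely, if $N\ge0$ solves (\ref{N}) on $[0,T]$ and is a martingale on $[0,T)$, then $gN$ solves (\ref{adj}).
\end{lemma}

\begin{proof}
Let $m$ be proper and $A\in\mathcal F_{t_0}$. The function $f(t)=E[1_Am(t)]$ vanishes after $T$ and satisfies $f(t)=f(T)+k\int_t^Tf(s+\delta)\,ds$ on $[t_0,T]$. Solving backwards in steps of length $\delta$ gives $f=f(T)g$. Hence $m(t)=g(t)E_tm(T)$.

In both directions we now have $-kE_t[g(t+\delta)N(t+\delta)]=g'(t)N(t)$ for $t<T-\delta$, while the drift in (\ref{adj}) and $g'$ both vanish for $t>T-\delta$. The product rule completes the proof.
\end{proof}

For integers $n\ge0$ let $\psi_n(x)=x-\frac n2(x^-)^2$, and let $\psi_\infty=\inf_n\psi_n$. Consider
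\[
\textbf{Problem B}_n\textbf{:}\qquad\text{maximize }J_n(\pi)=E\left[\int_0^Tu(t,\pi(t))\,dt+\psi_n(Y(T))\right]\text{ over }\pi\in\mathcal U_{ad}.
\]
Then $J=J_0+a$, and Problem B$_\infty$ is Problem A.

Reducing consumption changes the noise, so it need not preserve feasibility. The next lemma deals with this by conditioning on a correlated Brownian motion, as in Mehler's formula.

\begin{lemma}\label{thin}
Let $\pi\in\mathcal U_{ad}$ have state $Y$, and let $\theta$ be progressive with values in $[0,1]$. There is $\tilde\pi\in\mathcal U_{ad}$ such that, for all $n\le\infty$,
\[
J_n(\tilde\pi)\ge E\left[\int_0^Tu(t,\theta\pi)\,dt+\psi_n\Big(Y(T)+\int_0^T(1-\theta)\pi\,dt\Big)\right].
\]
If $\theta\pi\le\bar\pi$, then $\tilde\pi\le\bar\pi$.
\end{lemma}

\begin{proof}
Adjoin an independent Brownian motion $W'$. Then $B=\int\theta\,dW+\int\sqrt{1-\theta^2}\,dW'$ is a Brownian motion in the enlarged filtration. Let $\{\mathcal G_t\}$ be its own augmented filtration, and let $\hat\pi(t)$ be a predictable version of $E[\theta(t)\pi(t)|\mathcal G_t]$. Future increments of $B$ are independent of the enlarged past, so also $\hat\pi(t)=E[\theta(t)\pi(t)|\mathcal G_T]$.

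For every square integrable $\{\mathcal G_t\}$-predictable $\varphi$,
\[
E\left[\int_0^T\pi\,dW\int_0^T\varphi\,dB\right]=E\int_0^T\theta\pi\varphi\,dt=E\int_0^T\hat\pi\varphi\,dt .
\]
Martingale representation for $B$ gives $E[\int_0^T\pi\,dW|\mathcal G_T]=\int_0^T\hat\pi\,dB$. Therefore
\[
y+\int_0^T\hat\pi(\sigma\,dB-dt)=E\left[Y(T)+\int_0^T(1-\theta)\pi\,dt\,\Big|\,\mathcal G_T\right].
\]
Write $\hat\pi$ as a nonanticipative functional of $B$, and let $\tilde\pi$ be the same functional of $W$. The pairs $(\hat\pi,B)$ and $(\tilde\pi,W)$ have the same law, so Jensen's inequality gives the claim. Conditional expectation preserves the deterministic bound $\bar\pi$.
\end{proof}

\begin{lemma}\label{exist}
For $1\le n\le\infty$, Problem B$_n$ has a unique solution $\pi^n$, and $\pi^n\le\bar\pi$. Write $Y^n$ for its state and $\pi^*=\pi^\infty$. Then $\pi^n\to\pi^*$ in $L^2_{\mathbb F}$ and $nE[(Y^n(T)^-)^2]\to0$.
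\end{lemma}

\begin{proof}
Apply Lemma \ref{thin} with $\theta=\min(1,\bar\pi/\pi)$. We have $u(t,\pi)-u(t,\theta\pi)\le(1-\theta)\pi$, and $\psi_n(x+h)\ge\psi_n(x)+h$ for $h\ge0$. Hence $J_n(\tilde\pi)\ge J_n(\pi)$, and it suffices to maximize over the weakly compact set $\mathcal B=\{0\le\pi\le\bar\pi\}$.

For finite $n$, $J_n$ is concave and continuous on $\mathcal B$, hence weakly upper semicontinuous. So is $J_\infty=\inf_nJ_n$, and $J_\infty(0)=y$. The maxima $v_n$ are therefore finite and attained. Strict concavity gives uniqueness in $\mathcal U_{ad}$.

The sets $\mathcal B\cap\{J_n\ge\lim_jv_j\}$, $n<\infty$, are nonempty, nested and weakly compact. Thus $v_n\downarrow v_\infty$. Since $J_n(\pi^*)=v_\infty$,
\[
E\int_0^T\left[u\Big(t,\frac{\pi^n+\pi^*}2\Big)-\frac{u(t,\pi^n)+u(t,\pi^*)}2\right]dt\le\frac{v_n-v_\infty}2\longrightarrow0 .
\]
The controls are uniformly bounded, so strict concavity gives convergence in measure and then in $L^2_{\mathbb F}$. Finally, $nE[(Y^n(T)^-)^2]=2(J_0(\pi^n)-v_n)\to0$.
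\end{proof}

\subsection{Variational equations}

Fix $1\le n<\infty$. Until the end of the proof of Proposition \ref{upper}, all processes refer to $\pi^n$, and we usually omit the index. Constants do not depend on $n$. Define the shadow price
\[
N(t)=E_t\psi_n'(Y(T))=1+nE_t[Y(T)^-].
\]
Since $\pi$ is bounded, $\sup_tN(t)$ has moments of all orders.

\begin{lemma}\label{foc}
We have $\pi>0$ and $1\le N\le p$ a.e., and $N$ solves (\ref{N}) with $h_0=1$. Moreover,
\begin{equation}\label{budgetn}
Y(t)(N(t)-1)=E_t\left[\int_t^T\pi(p-1)\,ds-n(Y(T)^-)^2\right].
\end{equation}
In particular, $N(0)$ is bounded uniformly in $n$.
\end{lemma}

\begin{proof}
Write $dN=Z\,dW$, and let $\theta$ be progressive with values in $[0,1]$. Compare $\pi$ with $\pi+\varepsilon\theta$ and let $\varepsilon\downarrow0$. Monotone convergence and the It\^o isometry give
\[
E\int_0^T\theta p\,dt\le E\int_0^T\theta(N-\sigma Z)\,dt .
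\]
Thus $p\le N-\sigma Z<\infty$ and $\pi>0$ a.e. The variation $(1-\varepsilon\theta)\pi$ gives $p\ge N-\sigma Z$; here the difference quotients of $u$ are dominated by $u(t,\pi)$. This proves (\ref{N}).

Next use Lemma \ref{thin} with $1-\varepsilon\theta$ in place of $\theta$. Since $J_n(\pi)\ge J_n(\tilde\pi)$, differentiation gives $E\int_0^T\theta\pi(N-p)\,dt\le0$. Hence $N\le p$.

The drift of $Y(N-1)$ is $-\pi(p-1)$, which gives (\ref{budgetn}). At $t=0$, (\ref{basic}) yields $y(N(0)-1)\le TU(I(1))$.
\end{proof}

Define the energy
\[
H=u(t,\pi)-\tfrac12\pi(p+N).
\]
It is bounded, and $0\le N\le p$ implies that, a.e.,
\begin{equation}\label{H}
e^{-rT}V(z)\le H\le V(z/2),\qquad H\ge u/4\ \text{ on }\{p\ge2N\}.
\end{equation}
The following lemma adapts the time-change variation of \cite{BB}.

\begin{lemma}\label{energy}
There is a bounded continuous martingale $M$ such that
\[
H(t)=M(t)+\int_0^tu_t(s,\pi(s))\,ds\quad\text{a.e.}
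\]
\end{lemma}

\begin{proof}
Fix $t_0<T$, $A\in\mathcal F_{t_0}$ and $\varphi\in C_c^\infty(t_0,T)$. For small $|\varepsilon|$, the map $\chi(t)=t+\varepsilon\varphi(t)$ is an increasing diffeomorphism of $[0,T]$. Define
\[
B(\chi(t))=\int_0^t\sqrt{\chi'}\,dW,\qquad \hat\pi(\chi(t))=\pi(t)/\sqrt{\chi'(t)} .
\]
Then $B$ is a Brownian motion, $\hat\pi$ is adapted to its filtration, and
\[
\int_0^T\hat\pi\,dB=\int_0^T\pi\,dW,\qquad\int_0^T\hat\pi\,dt=\int_0^T\pi\sqrt{\chi'}\,dt .
\]
Transfer $\hat\pi$ to a functional $\tilde\pi$ of $W$ as in Lemma \ref{thin}. On $[0,t_0]$ we have $B=W$ and $\tilde\pi=\pi$. Hence $1_A\tilde\pi+1_{A^c}\pi$ is admissible, and $(1_A,\tilde\pi,W)$ has the law of $(1_A,\hat\pi,B)$. By optimality,
\[
E\left[1_A\left\{\int_0^Tu\big(\chi,\pi/\sqrt{\chi'}\big)\chi'\,dt+\psi_n\Big(Y(T)-\int_0^T\pi(\sqrt{\chi'}-1)\,dt\Big)\right\}\right]
\]
is maximal at $\varepsilon=0$. The bounds (\ref{basic}) justify differentiation under the integrals, and we obtain
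\[
E\left[1_A\int_0^T(H\varphi'+u_t\varphi)\,dt\right]=0 .
\]

Put $G(t)=H(t)-\int_0^tu_t\,ds$. Integration by parts shows that $E[1_AG(t)]$ is a.e.\ constant on $(t_0,T)$. Let $\zeta$ be a weak $L^2$ limit point of the uniformly bounded variables $j\int_{T-1/j}^TG\,dt$, and put $M(t)=E_t\zeta$. The constant must be $E[1_A\zeta]$. Thus $G-M$ is orthogonal to every process $1_A1_{(t_0,t_1]}$ with $A\in\mathcal F_{t_0}$. These span a dense subspace of $L^2_{\mathbb F}$, so $G=M$ a.e.
\end{proof}

From now on $H$ denotes this continuous version. It is nonnegative on $[0,T]$.

\subsection{Inequalities for the marginal utility}

If $z(t)$ is very large, then $H(t)$ is small and is likely to stay small. While it does, $N$ has large volatility. The positivity of $N$ limits this behaviour as follows.

\begin{lemma}\label{key}
There is $C_1\ge1$ such that, for a.e.\ $(t,\omega)$ and all $q\ge C_1N(t)$,
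\begin{equation}\label{keyeq}
\log\frac{V(q)}{V(z(t)/2)}\le C_1\left(1+\frac{N(t)^2}{(T-t)q^2}\right).
\end{equation}
\end{lemma}

\begin{proof}
Fix $t<T$ such that $H(t)\le V(z(t)/2)$ a.s., and positive rationals $b,q$ with $wq\ge4b$. We work on $A=\{N(t)\le b\}$. Put $h=e^{-rT}V(q)$ and
\[
\tau=T\wedge\inf\{s\ge t:\ H(s)\ge h\ \text{ or }\ N(s)-N(t)\ge b\}.
\]
For a.e.\ $s\in(t,\tau)$, (\ref{H}) gives $z(s)>q$, and so $p(s)\ge wq\ge4b\ge2N(s)$. By (\ref{basic}), (\ref{N}) and (\ref{H}),
\begin{equation}\label{before}
u_t\le4LH,\qquad \frac{d\langle N\rangle}{ds}\ge\Big(\frac{wq}{2\sigma}\Big)^2\qquad\text{a.e.\ on }(t,\tau).
\end{equation}
By Lemma \ref{energy}, $e^{-4Ls}H(s)$ stopped at $\tau$ is a nonnegative supermartingale on $A$. Therefore
\begin{equation}\label{up}
P(H(\tau)\ge h\,|\,\mathcal F_t)\le e^{(4L+r)T}\,\frac{V(z(t)/2)}{V(q)}\quad\text{on }A.
\end{equation}

By Proposition \ref{dds}, $N(s)-N(t)=B(\langle N\rangle(s)-\langle N\rangle(t))$ with $B$ independent of $\mathcal F_t$. Let $S$ be the exit time of $B$ from $(-b,b)$, and set
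\[
\lambda=(T-t)\Big(\frac{wq}{2\sigma}\Big)^2,\qquad D=\{S\le\lambda,\ B(S)=-b\}.
\]
On $A$ we have $N(s)-N(t)\ge1-b>-b$ for all $s\in[t,T]$. On $A\cap D$, continuity of the clock therefore forces
\[
\langle N\rangle(T)-\langle N\rangle(t)<S\le\lambda .
\]
The first inequality shows that $N-N(t)$ never reaches $b$. Together with (\ref{before}), the display also shows that $\tau<T$. Hence $H(\tau)\ge h$ on $A\cap D$. By symmetry,
\[
P(D\,|\,\mathcal F_t)=\tfrac12P(S\le\lambda)\ge P(B(\lambda)\ge b)\ge\frac{e^{-b^2/\lambda}}{e\sqrt{2\pi}} .
\]
The last bound follows by integrating the standard normal density over $[x,x+1]$, where $x=b/\sqrt\lambda$. Combine it with (\ref{up}) and take logarithms. For large enough $C_1>4/w$, we obtain (\ref{keyeq}) by letting $b\downarrow N(t)$ and using continuity in $q$.
\end{proof}

\begin{proposition}\label{upper}
For every $\ell\ge2$ and $t<T$,
\begin{equation}\label{local}
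\sup_nE\left[\sup_{s\le t}N^n(s)^\ell+\int_0^tz^n(s)^\ell\,ds\right]<\infty .
\end{equation}
If $\Lambda(U)<\infty$, then also
\begin{equation}\label{global}
\sup_nE\left[\sup_{s\le T}N^n(s)^\ell+\Big(\int_0^Tz^n(s)^2\,ds\Big)^{\ell/2}\right]<\infty .
\end{equation}
\end{proposition}

\begin{proof}
Since $|N-p|\le z$ and $N(0)\le C$, the Burkholder--Davis--Gundy inequality gives
\begin{equation}\label{bdg}
E\sup_{s\le t}N(s)^\ell\le C+CE\Big(\int_0^tz^2\,ds\Big)^{\ell/2}.
\end{equation}
Let $K=2e^{2C_0C_1}$. If $z(s)\ge KC_1N(s)$, take $q=z(s)/K$ in (\ref{keyeq}). By Lemma \ref{conj} its left side is at least $2C_1$, so $(T-s)z(s)^2\le K^2N(s)^2$. Including the remaining case, we have $z(s)\le CN(s)/\sqrt{T-s}$ a.e. Now (\ref{bdg}) and Gronwall's lemma give (\ref{local}).

Suppose that $\Lambda(U)<\infty$. By (\ref{rho}), the numbers
\[
\rho_j=\int_{2^{j-2}}^{2^j}\rho(x)\frac{dx}x,\qquad j\ge2,
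\]
are summable. Consider a time $s$ at which
\begin{equation}\label{level}
2^j\le z(s)<2^{j+1},\qquad z(s)\ge8C_1N(s).
\end{equation}
Lemma \ref{conj}, (\ref{rho}) and the Cauchy--Schwarz inequality give
\[
\log\frac{V(z/8)}{V(z/2)}+\log(4C_0)\ge\log\frac{I(z/4)}{I(z/2)}=\int_{z/4}^{z/2}\frac{dx}{x\rho(x)}\ge\frac{(\log2)^2}{\rho_j}.
\]
Apply (\ref{keyeq}) with $q=z/8$. Since $\rho_j\to0$, for all $j$ beyond a deterministic index we get
\[
T-s\le C\rho_j4^{-j}N(s)^2 .
\]
Thus, up to a null set, the times $s\le t$ satisfying (\ref{level}) lie in an interval of length $C\rho_j4^{-j}\sup_{s\le t}N(s)^2$. They contribute at most $4C\rho_j\sup_{s\le t}N(s)^2$ to $\int_0^tz^2\,ds$.

Given $\varepsilon>0$, choose a large $j_0$ with $4C\sum_{j\ge j_0}\rho_j\le\varepsilon$. At times not covered by (\ref{level}) with $j\ge j_0$, we have $z\le\max(8C_1,2^{j_0})N$. Consequently
\begin{equation}\label{absorb}
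\int_0^tz^2\,ds\le C_\varepsilon\int_0^tN^2\,ds+\varepsilon\sup_{s\le t}N(s)^2,\qquad 0\le t\le T.
\end{equation}
Insert this in (\ref{bdg}). For small $\varepsilon$ the last term is absorbed by the left side, which is finite. Gronwall's lemma and (\ref{absorb}) then give (\ref{global}).
\end{proof}

We turn to the opposite estimate, which is stated on a final interval for later use in Section 4. The symbols $\pi,Y,N$ no longer refer to the penalized problem.

\begin{proposition}\label{lower}
Assume (H2.2) and $\Lambda(U)=\infty$. Let $0\le t_0<T$, and let $\pi$ be progressive with $0<\pi\le\bar\pi$ a.e.\ on $[t_0,T]$ and $\int_{t_0}^Tz^2\,dt<\infty$ a.s. Suppose that $dY=\pi(\sigma\,dW-dt)$ on this interval, $Y(t_0)\in L^2(\mathcal F_{t_0})$ and $Y(T)\ge0$. If $N$ is adapted and continuous on $[t_0,T]$ and satisfies
\begin{equation}\label{budget}
Y(t)(N(t)-1)=E_t\int_t^T\pi(p-1)\,ds,\qquad t_0\le t<T,
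\end{equation}
then $N(T)\le1$ a.s.
\end{proposition}

\begin{proof}
For $q\ge1$ put $\rho_*(q)=\min\{1,\min_{1\le x\le q}\rho(x)\}$. We first note that
\begin{equation}\label{div}
\sum_j\rho_*(2^j)=\infty .
\end{equation}
Otherwise $\rho_*\to0$. By (H2.2), $\rho$ would then eventually decrease to zero and agree with $\rho_*$. By (\ref{rho}) this contradicts $\Lambda(U)=\infty$.

Fix $\varepsilon>0$, and put $\alpha=\min(1,\varepsilon\sigma/e)$ and $K=2\cdot8^{C_0}$. Let $t\in[t_0,T)$ and $q\ge K$ satisfy
\begin{equation}\label{small}
(T-t)q^2\le\alpha^2\rho_*(q).
\end{equation}
We claim that
\begin{equation}\label{occupation}
E_t\int_t^T1_{\{z\le q/K\}}\,ds\le\frac{T-t}4\quad\text{on }A=\{N(t)\ge1+\varepsilon\}.
\end{equation}

To prove this, set $\kappa=eq/(\varepsilon\sigma)$ and, for $s\ge t$,
\[
\mathcal E(s)=\exp\{-\kappa(W(s)-W(t))-\tfrac12\kappa^2(s-t)\},\qquad\zeta(s)=1+eq\,\mathcal E(s).
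\]
The drift of $Y\mathcal E$ is $-(1+\sigma\kappa)\pi\mathcal E$, and $Y(T)\ge0$. Hence $Y(t)\ge\sigma\kappa E_t\int_t^T\pi\mathcal E\,ds$. On $A$, (\ref{budget}) therefore gives $E_t\int_t^T\pi p\,ds\ge E_t\int_t^T\pi\zeta\,ds$. Since $\pi p\le cz$ and $\pi\ge c$, it follows that
\begin{equation}\label{compare}
E_t\int_t^TV(z)\,ds=E_t\int_t^T[U(c)-cz]\,ds\le E_t\int_t^T[U(c)-c\zeta]\,ds\le E_t\int_t^TV(\zeta)\,ds\quad\text{on }A.
\end{equation}

Let $\beta=1/\rho_*(q)\ge1$. By (\ref{rho}), $I(x)\le I(q)(q/x)^\beta$ for $1\le x\le q$. Consequently
\[
V(x)\le V(q)+qI(q)(q/x)^\beta\qquad\text{for all }x\ge1 .
\]
Condition (\ref{small}) implies $\beta\kappa^2(T-t)\le1$, so
\[
E_t(q/\zeta(s))^\beta\le e^{-\beta}E_t\mathcal E(s)^{-\beta}\le\exp\{-\beta+\beta^2\kappa^2(T-t)\}\le1 .
\]
By Lemma \ref{conj}, the right side of (\ref{compare}) is thus at most
\[
(T-t)U(I(q))\le2(T-t)V(q/2)\le\tfrac14(T-t)V(q/K).
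\]
Markov's inequality proves (\ref{occupation}). For $0<q<K$, (\ref{occupation}) holds without any condition because $z\ge1$.

For large $j$, now put
\[
t_j=T-4^{-j},\qquad q_j=\alpha2^j\sqrt{\rho_*(2^j)},\qquad\xi_j=q_j^2\int_{t_j}^{t_{j+1}}1_{\{z>q_j/K\}}\,ds .
\]
We have $q_j\le2^j$, and $\rho_*$ is nonincreasing. Hence either $q_j<K$ or $(t_j,q_j)$ satisfies (\ref{small}). As $t_{j+1}-t_j=\frac34\,4^{-j}$, (\ref{occupation}) gives
\[
E_{t_j}\xi_j\ge\tfrac12\alpha^2\rho_*(2^j)\quad\text{on }\{N(t_j)\ge1+\varepsilon\}.
\]
By (\ref{div}) and continuity of $N$, we have $\sum_jE_{t_j}\xi_j=\infty$ on $\{N(T)>1+\varepsilon\}$. On the other hand, $\xi_j\in[0,1]$ is $\mathcal F_{t_{j+1}}$-measurable and $\sum_j\xi_j\le K^2\int_{t_0}^Tz^2\,ds<\infty$ a.s. Proposition \ref{levy} gives $P(N(T)>1+\varepsilon)=0$.
\end{proof}

\subsection{Maximum principle}

\begin{theorem}\label{main}
Assume (H2.1) and (H3.1). Problem A has a unique optimal control $c^*$. It satisfies $0<c^*\le I(1)$ a.e.\ and has a local multiplier $(1,m)$ with the following properties.
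\begin{itemize}
\item[(i)] If $\Lambda(U)<\infty$, then $(1,m)$ is a multiplier, and for every $\ell\ge2$,
\[
E\left[\sup_{t\le T}|m(t)|^\ell+\Big(\int_0^TU'(c^*(t))^2\,dt\Big)^{\ell/2}\right]<\infty .
\]
\item[(ii)] If (H2.2) holds and $\Lambda(U)=\infty$, then $m(T)=1$ a.s.\ and $m(0)>g(0)$, so $m/g$ is a strict local martingale. For $h_0>0$, equation (\ref{adj}) along $c^*$ has no proper solution, whatever the value of $h_1$. For $h_0=0$, the only proper solution satisfying (\ref{trans}) is zero.
\end{itemize}
Thus, under (H2.2), the maximum principle holds at $c^*$ if and only if $\Lambda(U)<\infty$.
\end{theorem}

\begin{proof}
Existence, uniqueness and the upper bound for $c^*$ follow from Lemma \ref{exist}. Stars denote the processes associated with $c^*$.

\emph{Step 1: the local multiplier.} We have $z^n\to z^*$ in measure, with values in $[1,\infty]$. By (\ref{local}) with $\ell=4$, $z^*$ is finite a.e., and $p^n\to p^*$ in $L^2([0,t]\times\Omega)$ for each $t<T$. In particular $c^*>0$ a.e. The products $\pi^np^n$ are uniformly bounded and converge in measure. Hence (\ref{budgetn}) at $t=0$ and Lemma \ref{exist} show that $N^n(0)$ converges.

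By stability of the linear equation (\ref{N}), there is a process $N$ on $[0,T)$ such that
\[
E\sup_{s\le t}|N^n(s)-N(s)|^2\longrightarrow0\qquad\text{for every }t<T.
\]
It is a continuous martingale on $[0,T)$, satisfies $N\ge1$, and solves (\ref{N}) along $c^*$ with $h_0=1$. Passing to the limit in (\ref{budgetn}) gives (\ref{budget}) for $(\pi^*,Y^*,N)$, with $t_0=0$.

The finite limit $N(T)=\lim_{t\uparrow T}N(t)\ge1$ exists a.s. By Proposition \ref{dds}, $\langle N\rangle(T)<\infty$. Thus $\int_0^T(z^*)^2\,dt<\infty$ a.s., and (\ref{N}) holds on $[0,T]$. Letting $t\uparrow T$ in (\ref{budget}), whose integrand is bounded, gives $Y^*(T)(N(T)-1)=0$. By Lemma \ref{reduce}, $(1,m)$ with $m=gN$ is a local multiplier.

\emph{Step 2: proof of (i).} The moment bound follows from (\ref{global}) by Fatou's lemma on $[0,t]$ and monotone convergence as $t\uparrow T$. The diffusion coefficient of $m$ therefore belongs to $L^2_{\mathbb F}$, and $m$ is proper.

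\emph{Step 3: proof of (ii).} Proposition \ref{lower} gives $N(T)=1$. If $N(0)=1$, then $N\equiv1$, so $p^*=1$ and $\pi^*=\bar\pi$ a.e. In that case $Y^*(T)$ is a nondegenerate Gaussian variable, which contradicts feasibility. Hence $N(0)>1$, and $N$ is not a martingale on $[0,T]$.

Put
\[
\Gamma(t)=\exp\{W(t)/\sigma-t/(2\sigma^2)\}.
\]
Every solution of (\ref{N}) along $c^*$ has the form $h_0N+\lambda\Gamma$ with $\lambda\in\mathbb R$. Since $\Gamma$ is a martingale, such a solution is a martingale only if $h_0=0$. By Lemma \ref{reduce}, proper solutions of (\ref{adj}) therefore have $h_0=0$ and equal $\lambda g\Gamma$. The product $\Gamma Y^*$ is a martingale, so (\ref{trans}) implies $0=\lambda E[\Gamma(T)Y^*(T)]=\lambda y$. Thus $\lambda=0$.
\end{proof}

The test also governs a property of Problem A which makes no reference to an adjoint equation.

\begin{corollary}
Under (H2.1), (H2.2) and (H3.1), $\Lambda(U)<\infty$ if and only if there is a constant $C$ such that
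\begin{equation}\label{penalty}
J(c)\le J(c^*)+C\|(X(T)-a)^-\|_{L^2}\qquad\text{for all }c\in\mathcal U_{ad}.
\end{equation}
\end{corollary}

\begin{proof}
Let $\Lambda(U)<\infty$. By Theorem \ref{main}(i) and It\^o's formula, $E[N(T)Y(T)]=N(0)y-E\int_0^T\pi p^*\,dt$ for every admissible control. Concavity then gives
\[
J(c)-J(c^*)\le E\int_0^Tp^*(\pi-\pi^*)\,dt+E[Y(T)-Y^*(T)]=-E[(N(T)-1)Y(T)].
\]
This proves (\ref{penalty}) with $C=\|N(T)-1\|_{L^2}$.

Conversely, (\ref{penalty}) and $J_n(\pi^n)\ge J_0(\pi^*)$ give $\frac n2\|Y^n(T)^-\|_{L^2}^2\le C\|Y^n(T)^-\|_{L^2}$. Hence $\|N^n(T)-1\|_{L^2}\le2C$. The limit $N$ is then bounded in $L^2$ on $[0,T)$, so it is a martingale on $[0,T]$. This excludes case (ii) of Theorem \ref{main}.
\end{proof}

One might try to rescue the principle by accepting local multipliers. In the divergent case, however, that condition does not identify the level of the floor.

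\begin{corollary}\label{blind}
Under the assumptions of Theorem \ref{main}(ii), let $a<a'<X^0(T)$, and let $c'$ be optimal for the floor $a'$. For the floor $a$, the control $c'$ is feasible and has a normal local multiplier, but it is not optimal.
\end{corollary}

\begin{proof}
Theorem \ref{main}(ii) for the floor $a'$ gives a local multiplier with $h_0=m(T)=1$. It also satisfies (\ref{trans}) for the floor $a$. If $c'=c^*$, then $Y^*(t)\ge E_tY^*(T)\ge a'-a$, and (\ref{budget}) gives $N(t)-1\le C(T-t)$. Hence $N(0)=EN(t)\to1$ as $t\uparrow T$, contradicting $N(0)>1$.
\end{proof}

\section{Applications of the integral test}

\subsection{Power utilities and the critical singularity}

\begin{theorem}
Assume (H3.1).
\begin{itemize}
\item[(i)] If $U(c)=c^\gamma/\gamma$ with $0<\gamma<1$, the unique optimal control of Problem A has no multiplier.
\item[(ii)] Let $U$ satisfy (H2.1), with $U'(c)=\exp\{(\log(1/c))^\beta\}$ near zero for some $0<\beta<1$. The optimal control has a multiplier if and only if $\beta<1/2$.
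\end{itemize}
\end{theorem}

\begin{proof}
In (i), $R=1-\gamma$, so (H2.1) and (H2.2) hold and $\Lambda(U)=\infty$. In (ii), $R(c)=\beta(\log(1/c))^{\beta-1}$ near zero. Thus (H2.2) holds, and $\Lambda(U)$ is finite exactly when $\int_1^\infty x^{2\beta-2}\,dx$ is. Apply Theorem \ref{main}.
\end{proof}

For $\beta=1/2$ the utility is locally H\"older continuous of every order less than one, and the principle still fails. By contrast, $U'(c)=(\log(1/c))^b$ near zero gives $R(c)=b/\log(1/c)$, which passes the test for every $b>0$.

\begin{remark}
The terminal condition printed in \cite[Theorem 4.1]{WS} has $m(T)+h_0\xi^*$ where the general theorem gives $m(T)-h_0$. The printed adjoint equation also omits a factor $1/\sigma$ from the utility term. Neither point affects the counterexample. For $\sigma=1$ that equation is exactly (\ref{adj}), and Theorem \ref{main}(ii) excludes proper solutions with $h_0>0$ under any terminal condition. For $h_0=0$ the two terminal conditions agree.
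\end{remark}

\subsection{Nonlinear production}

The obstruction lies in the last delay interval, so it does not depend on linearity of production. Let $F\in C^1(\mathbb R)$ have bounded derivative. Replace $kX(t-\delta)$ in (\ref{state}) by $F(X(t-\delta))$, and replace the drift in (\ref{adj}) by $-F'(X(t))E_t[m(t+\delta)]$. We do not assert that an optimal control exists in this generality.

\begin{theorem}
Assume (H2.1), (H2.2) and $\Lambda(U)=\infty$. In the modified problem, no optimal control which is positive a.e.\ has a multiplier.
\end{theorem}

\begin{proof}
Suppose that such a control $c$ has a multiplier $(h_0,m)$. Put $t_0=(T-\delta)^+$, and use the notation of Section 3 with $k=0$, so that $\pi=c$. On $[t_0,T]$ the process
\[
Y(t)=X(t)+\int_t^TF(X(s-\delta))\,ds-a
\]
is adapted and satisfies $dY=\pi(\sigma\,dW-dt)$. Its initial value $Y(t_0)\in L^2(\mathcal F_{t_0})$ does not depend on the control after $t_0$.

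Use the construction of Lemma \ref{thin} with $\theta=1$ up to $t_0$ and $\theta=\min(1,\bar\pi/\pi)$ afterwards. Then $B=W$ and $\tilde\pi=\pi$ on $[0,t_0]$, so its proof applies on $[t_0,T]$ with $Y(t_0)$ in place of $y$. As in Lemma \ref{exist}, $\tilde\pi$ is feasible and at least as good as $\pi$. The problem is strictly concave among controls agreeing with $\pi$ up to $t_0$. Hence $\pi=\tilde\pi\le\bar\pi$ on $[t_0,T]$. On this interval $m$ has no drift, so it is a martingale solving (\ref{N}).

If $h_0>0$, normalize it to one. Then $m\ge1$ on $[t_0,T]$. Under the probability with density $m(T)/m(t_0)$, Girsanov's theorem gives a Brownian motion $\widetilde W$ such that
\[
Y(T)+\int_t^T\frac{\pi p}m\,ds=Y(t)+\sigma\int_t^T\pi\,d\widetilde W,\qquad t_0\le t\le T.
\]
The left side is nonnegative and $\pi$ is bounded. Taking conditional expectations and using Bayes' rule gives
\[
m(t)Y(t)=E_t\left[m(T)Y(T)+\int_t^T\pi p\,ds\right].
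\]
Subtract $Y(t)=E_t[Y(T)+\int_t^T\pi\,ds]$ and use (\ref{trans}). We obtain (\ref{budget}) with $N=m$. Also $\int_{t_0}^Tz^2\,dt<\infty$ a.s., since $m$ is a solution. Proposition \ref{lower} gives $m(T)=1$, so $m=1$ and $\pi=\bar\pi$ on $[t_0,T]$. Conditionally on $\mathcal F_{t_0}$, $Y(T)$ is then a nondegenerate Gaussian variable, contradicting feasibility.

If $h_0=0$, then $m(t)=m(t_0)\Gamma(t)/\Gamma(t_0)$ on $[t_0,T]$. On $\{m(t_0)\ne0\}$, (\ref{trans}) forces $Y(T)=0$, and hence $Y(t_0)=0$ because $\Gamma Y$ is a martingale. But $Y(t_0)\ge E_{t_0}\int_{t_0}^T\pi\,dt>0$ a.s. Thus $m=0$ on $[t_0,T]$. On the preceding delay interval, $m$ is now a martingale with terminal value zero. Repeating this argument gives $h_1=0$, contrary to nontriviality.
\end{proof}

\section{Conclusions}

For the system (\ref{state}), under (H2.1), (H2.2) and (H3.1), the integral $\Lambda(U)$ decides whether the maximum principle holds. Either a normal multiplier exists with all moments, or no multiplier exists. The answer is independent of the delay, the horizon and the remaining parameters. We have not found an exact criterion when $R$ oscillates near zero, and we have proved sufficiency of the test only for linear production.

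\end{document}
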